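# The Price of Covariance Discrepancy in Personalized Federated Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated vector autoregression, $N$ clients share a low-rank-plus-sparse transition matrix with $D$ degrees of freedom. Each client alters at most $s$ coefficients, and each coefficient is altered by at most $m$ clients. Fan, Zhang, Li and Wang (2026) bound the error of the shared matrix through a directional discrepancy $\Lambda$ between the stationary covariances. We determine how far their bound can be improved. For well-conditioned $p$-dimensional Gaussian series of common length $T$, the minimax squared Frobenius error is, up to logarithmic factors,
$$
\frac{D}{NT}+\frac{ms}{NT}\Big(1+\min\Big\{\Lambda^2,\ \frac{Ns}{mT},\ \frac pT\Big\}\Big).
$$
We assume that $N$ and $T$ are polynomial in $p$, that $\Lambda\ge1$ and $N/p\le m\le N/4$, and that $\log p\lesssim s\le p$, $T\gtrsim s\log^2p$ and $NT\gtrsim D\log^2p$. The lower bound also needs $T\le p^{1-\alpha}$ for a fixed $\alpha>0$, or $T\ge p$. The earlier bound has the sum $\Lambda^2+Ns/(mT)$ in place of the minimum. Either summand can therefore be removed, but for short series not both. The lower bound rests on a prior that hides a shared effect behind sparse personalization from any polynomial number of clients, at a prescribed discrepancy. The matching estimator uses exhaustive search.

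*Keywords:* Covariate shift, federated learning, high-dimensional time series, incidental parameters, minimax lower bound.

## 1 Introduction

Related multivariate series are pooled because each is too short to be modeled alone. Suppose that client $i\in[N]$ records $T$ transitions of
$$
y_{i,t}=(G+S_i)\,y_{i,t-1}+\epsilon_{i,t}\in\mathbb R^p .\tag{1}
$$
The shared matrix $G$ is the sum of a rank-$r$ matrix and an $s_0$-sparse matrix, and we put $D=pr+s_0$. Each departure $S_i$ has at most $s$ nonzero entries. Fan, Zhang, Li and Wang (2026), henceforth FZLW, add a diversity condition: no entry is personalized by more than $m$ clients.

The stationary covariances differ across clients, and FZLW summarize the differences by a directional discrepancy $\Lambda$. Take balanced clients, exact diversity and a working cap of order $m$. Under their compatibility and initialization conditions, the bound in their Section 4.4 reads, up to logarithms,
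$$
\|\widehat G-G\|_F^2\lesssim\frac D{NT}+\frac{ms}{NT}\Big(1+\Lambda^2+\frac{Ns}{mT}\Big).\tag{2}
$$

This bound raises two questions. The first is whether $\Lambda$ measures the difficulty of the problem or only that of one algorithm. The second concerns the last term, which equals $(s/T)^2$ and does not decrease as clients are added. FZLW obtain pooled accuracy by assuming both that $\Lambda$ is bounded and that this term is negligible.

We answer both questions. Under the size conditions of Section 2, and for $T\le p^{1-\alpha}$ or $T\ge p$, the minimax risk agrees up to logarithms with
$$
\Psi(\Lambda)=\frac D{NT}+\frac{ms}{NT}\Big(1+\min\Big\{\Lambda^2,\frac{Ns}{mT},\frac pT\Big\}\Big).\tag{3}
$$
The cost of personalization thus grows in proportion to $\Lambda^2$ for every estimator, and then saturates. Table 1 lists the three regimes.

**Table 1.** The price of covariance discrepancy.

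| Smallest term in (3) | Error beyond $(D+ms)/(NT)$ | Weights that attain it |
|---|---|---|
| $\Lambda^2$ | $ms\Lambda^2/(NT)$ | pooled |
| $Ns/(mT)$ | $s^2/T^2$ | clientwise |
| $p/T$ | $msp/(NT^2)$ | clientwise |

As an illustration, let $D\asymp p$, $T=p^{1/2}$, $s=p^{1/4}$, $N=p^{3/2}$ and $m=p^{3/4}$. The pooled rate is $p^{-1}$. Bound (2) is of order $p^{-1}\max\{\Lambda^2,\sqrt p\}$, whereas the minimax rate is $p^{-1}\min\{\Lambda^2,\sqrt p\}$.

The paper makes three contributions.

1. **A lower bound at a prescribed discrepancy.** For short series, Theorem 2 shows that the minimum in (3) cannot be avoided, even with access to all raw data.
2. **A matching upper bound.** Theorem 1 replaces the sum in (2) by that minimum. It needs neither a compatibility condition nor $T\gtrsim p$.
3. **An error floor under the original assumptions.** In Corollary 2 the hard instances satisfy the model assumptions of FZLW, and their shared matrices differ in one coefficient that no client personalizes. For short series and unrestricted $\Lambda$, polynomially many clients cannot estimate it better than $s/T$, up to logarithms.

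### 1.1 Related work

**Multitask and personalized learning.** Huang et al. (2025) obtain minimax rates for task-specific coefficients under sparse heterogeneity, mainly for tasks with more observations than variables. Li and Li (2026) prove a lower bound for the whole coefficient matrix under isotropic designs. Chen, Wei and Zhu (2026) give lower bounds for personalized tensor regression that include a weak-identifiability term. These bounds do not quantify the effect of differences between client covariances on a shared parameter. The bias $s\log p/T$ is familiar from upper bounds for averaged debiased lassos (Lee et al., 2017). Our floor is a high-dimensional form of the incidental parameter problem of Neyman and Scott (1948).

**Lower bounds with unknown design.** For one sparse regression with $s\le p^\gamma$ and $\gamma<1/2$, Cai and Guo (2017) show that the bias $s\log p/T$ is unavoidable; see also Javanmard and Montanari (2018). Xie and Huang (2026) treat general loadings in the same range. Repeated over $N$ independent clients, the second-moment calculation behind these results needs $Ns^2\lesssim p$. In that range $(s/T)^2$ is below the pooled term of (3), so a different construction is required.

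**Borrowed techniques.** Verzelen and Gassiat (2018) and Lu (2026) prove lower bounds for dense regressions by placing random directions in the precision matrix and integrating them out. We use this device, together with moment matching (Lepski, Nemirovski and Spokoiny, 1999). The masking of a common shift by sparse effects in Proposition 1 follows the idea of Cai and Jin (2010) and Kotekal and Gao (2024). Our estimator adapts the debiasing program of Javanmard and Montanari (2014) and uses sample splitting (Chernozhukov et al., 2018). What we add is a coupling of the dense directions to a Poisson process of sparse coefficients. It gives arbitrarily high polynomial accuracy in total variation while controlling $m$ and $\Lambda$.

### 1.2 Notation and outline

We write $\|\cdot\|$ for the Euclidean and operator norms, and $v_J$ for the restriction of a vector to $J$. Constants, including those in $\lesssim$, depend only on the fixed numbers $K,\phi,\alpha,\eta$ introduced below. Standard concentration and net bounds are as in Vershynin (2018).

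Section 2 defines the model, Section 3 the estimator, and Section 4 states the results. All proofs are in Appendices A–D.

## 2 Model and Covariance Discrepancy

### 2.1 The parameter class

The clients are independent. Client $i$ observes $y_{i,0},\dots,y_{i,T}$ from the stationary solution of (1), with $A_i=G+S_i$ and independent innovations $N(0,\Sigma_i)$. Let $\Gamma_i$ be its stationary covariance and $\bar\Gamma=N^{-1}\sum_i\Gamma_i$. Fix $\phi\ge2$ and set
$$
\mathcal G=\{B+S_0:\ \operatorname{rank}B\le r,\ |\operatorname{supp}S_0|\le s_0,\ \|B\|\le\phi,\ \|S_0\|\le\phi\}.
$$
Let $\mathcal D$ consist of the $N$-tuples of subsets of $[p]^2$ in which each subset has at most $s$ elements and each element lies in at most $m$ subsets.

**Definition 1 (Discrepancy).** For $p\times p$ matrices $E=(E_i)_{i\le N}$, define the seminorm
$$
\|E\|_{\mathcal D}=\sup\Big\{\sum_i\langle H_i,VE_i\rangle:\ \|V\|_F\le1,\ \sum_i\|H_i\|_F^2\le1,\ (\operatorname{supp}H_i)_i\in\mathcal D\Big\}.
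$$
The discrepancy of the model is $m^{-1/2}\|(\Gamma_i-\bar\Gamma)_i\|_{\mathcal D}$.

The class $\mathcal P(\Lambda)$, with $0\le\Lambda\le\infty$, contains the models that have discrepancy at most $\Lambda$ and satisfy
$$
G\in\mathcal G,\qquad(\operatorname{supp}S_i)_i\in\mathcal D,\qquad\phi^{-1}I\preceq\Sigma_i\preceq\Gamma_i\preceq\phi I .
$$
We study $\mathfrak M(\Lambda)=\inf_{\widehat G}\sup_{\mathcal P(\Lambda)}\mathbb E\|\widehat G-G\|_F^2$. Since the target is $G$ itself, no incoherence is imposed.

Fix $K\ge1$ and $\alpha\in(0,1)$, and let $C_0$ be a sufficiently large constant.

**Assumption 1 (Sizes).** We have $p\ge C_0$, $N,T\le p^K$, $1\le r,s\le p$, $1\le s_0\le p^2$ and $1\le m\le N/4$. Moreover $T\ge C_0s\log^2p$ and $NT\ge C_0D\log^2p$.

**Assumption 2 (Range of the lower bounds).** We have $s\ge C_0\log p$, $N\le mp$ and $\Lambda\ge1$.

### 2.2 A rowwise form of the discrepancy

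Let $\mathcal J$ consist of the tuples $(J_i)$ of subsets of $[p]$ with $|J_i|\le s$ and with each index in at most $m$ subsets. Such tuples satisfy
$$
\sum_i|J_i|\le b:=\min\{Ns,mp\},
$$
so $|\mathcal J|\le(Np+1)^b$. The minimum in (3) equals $\min\{\Lambda^2,b/(mT)\}$.

**Lemma 1.**

(i) $\|E\|_{\mathcal D}^2=\sup_{\|v\|=1}\max_{J\in\mathcal J}\sum_i\|(E_i^\top v)_{J_i}\|^2$.

(ii) If all $E_i$ equal $E_0$, then $\|E\|_{\mathcal D}\le\sqrt m\,\|E_0\|$.

(iii) If the $E_i$ are symmetric, vanish outside a fixed $k\times k$ principal block and have rows of norm at most $x$, then $\|E\|_{\mathcal D}\le\sqrt{mk}\,x$.

**Remark 1 (Relation to the measures of FZLW).** Their $\Lambda_{\rm LR}$ and $\Lambda_{\rm S}$ restrict $V$ to structured directions and enlarge the support budgets by constant factors. Splitting the supports shows that both are at most a constant times our discrepancy.

The converse holds when $r\le p/2$. By Lemma 1(i), our supremum is attained with $V=e_av^\top$ and all $H_i$ supported on row $a$, for any chosen $a$. Choose $e_a$ at distance at least $1/\sqrt2$ from the left singular space of $B$. Tilting one left singular vector by the angle $\arcsin(2\varepsilon_\nu)$ that their direction class allows gives a unit vector $u$ with $|u_a|\ge\varepsilon_\nu$. The direction $uv^\top$ then shows that $\Lambda_{\rm LR}$ is at least $\varepsilon_\nu$ times our discrepancy.

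## 3 Estimation

The estimator knows the parameters of the class. It serves to identify the minimax rate, and we make no claim about its computation or communication.

**Thinning.** Put $h_0=\lceil C\log p\rceil$ and $n=\lfloor T/(2h_0)\rfloor$. Each client keeps the pairs $(y_{i,jh_0},y_{i,jh_0+1})$ for $0\le j<2n$ and splits them into two samples of size $n$.

**Pilot.** Take a $p^{-C}$-net of
$$
\{(G,(S_i)):\ G\in\mathcal G,\ (\operatorname{supp}S_i)_i\in\mathcal D,\ \|S_i\|\le3\phi\}
$$
with log-cardinality $O((D+Ns)\log p)$. Let $(\widetilde G,(\widetilde S_i))$ minimize the total squared residual of the first samples over this net.

**Correction.** Let $X_i,Y_i\in\mathbb R^{n\times p}$ hold the predictors and responses of the second sample, and put $\widehat\Gamma_i=X_i^\top X_i/n$. Given weight matrices $M_i$, define
$$
\check G=\widetilde G+\frac1{Nn}\sum_i\big(Y_i-X_i(\widetilde G+\widetilde S_i)^\top\big)^\top X_iM_i .
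$$
The estimate $\widehat G$ is the point nearest to $\check G$ in a $p^{-C}$-net of $\mathcal G$ with log-cardinality $O(D\log p)$.

**Weights.** If $m\Lambda^2\le b\log p/n$, use *pooled weights*: every $M_i$ is the inverse $M$ of the pooled predictor covariance of the first samples. Otherwise use *clientwise weights*: with $F_i=\widehat\Gamma_iM_i-I$, take the solution of least Frobenius norm to
$$
\Big\|\frac1N\sum_iF_i\Big\|\le C\sqrt{\frac p{Nn}},\qquad\Big\|\frac1N\sum_iM_i^\top\widehat\Gamma_iM_i\Big\|\le C,\tag{4}
$$
$$
\|(F_i^\top)_i\|_{\mathcal D}^2\le C\Big(m+\frac{b\log p+p}n\Big).\tag{5}
$$
If the weights do not exist, set $M_i=0$.

## 4 Theoretical Analysis

### 4.1 Upper and lower bounds

**Theorem 1 (Upper bound).** Under Assumption 1, the estimator of Section 3 satisfies
$$
\sup_{\mathcal P(\Lambda)}\mathbb E\|\widehat G-G\|_F^2\lesssim\Psi(\Lambda)\log^4p .
$$

The first two terms of $\Psi$ are present already at bounded discrepancy.

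**Proposition 1 (Pooling and diversity).** Under Assumptions 1 and 2, $\mathfrak M(\Lambda)\gtrsim D/(NT)$. If also $m\ge3\log p$, then $\mathfrak M(\Lambda)\gtrsim ms/(NT\log^2p)$.

The remaining term is our main result.

**Theorem 2 (The price of discrepancy).** Suppose that Assumptions 1 and 2 hold, $T\le p^{1-\alpha}$, $m\ge3\log p$ and $\Lambda^2\ge C_0\log p$. Then
$$
\mathfrak M(\Lambda)\gtrsim\frac{ms}{NT\log^4p}\,\min\Big\{\Lambda^2,\ \frac{Ns}{mT\log p},\ \frac p{T\log p}\Big\}.
$$

**Remark 2 (Mechanism).** When $T\ll p$, the sample vector $w$ of one predictor is a linear combination of the other predictors $X$. A shared effect of $w$ can then be cancelled by a coefficient vector proportional to $X^\top(XX^\top)^{-1}w$. This vector is dense and depends on the data, so it cannot serve as a personalized departure. We construct a prior under which it is, to high accuracy, the *conditional mean* of a sparse departure given the predictors. Moment matching hides the remaining differences. The resulting squared discrepancy is $O(\log p+b\tau^2/m)$, where $\tau$ is the strength of the coupling between departures and covariances.

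### 4.2 The minimax rate and pooled accuracy

**Corollary 1 (Minimax rate).** Under Assumptions 1 and 2, if $T\le p^{1-\alpha}$ or $T\ge p$, then
$$
\frac{\Psi(\Lambda)}{\log^5p}\lesssim\mathfrak M(\Lambda)\lesssim\Psi(\Lambda)\log^4p .
$$
For $p^{1-\alpha}<T<p$, the lower bound holds with an additional factor $p^{-\alpha}$.

**Remark 3 (When pooling is fully effective).** In the matched range, and up to logarithms, the rate $D/(NT)$ is attainable if and only if
$$
ms\,\big(1+\min\{\Lambda^2,\ Ns/(mT),\ p/T\}\big)\lesssim D .
$$
Given $ms\lesssim D$, any one of $\Lambda\lesssim1$, $Ns^2\lesssim DT$ and $T\gtrsim p$ suffices. The pooled-rate corollary of FZLW assumes the first two together, and their initialization theorem assumes the third.

**Corollary 2 (A coefficient that nobody personalizes).** In the setting of Theorem 2, suppose that $Ns\le mp$ and that $m/N$ and $r/p$ are below a small constant. Consider the models in $\mathcal P(\Lambda)$ that satisfy Assumptions 1–7 of FZLW and have $(S_i)_{12}=0$ for all $i$. Over these models, even if all other entries of $G$ are known,
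$$
\inf_{\widehat G_{12}}\sup\mathbb E(\widehat G_{12}-G_{12})^2\gtrsim\frac s{T\log^5p}\min\Big\{\frac{m\Lambda^2}N,\frac sT\Big\}.
$$

For $\Lambda=\infty$ the right side is $s^2/(T^2\log^5p)$, which does not depend on $N$. Incoherence and cross-component compatibility therefore do not remove the floor.

## 5 Conclusion and Discussion

The directional discrepancy of FZLW is intrinsic to short series. It multiplies the cost of personalization by $\Lambda^2$ until the factor reaches $\min\{Ns/(mT),p/T\}$, and larger discrepancies cost nothing more. For $T\ge p$ it has no effect beyond logarithms.

Our results concern balanced Gaussian clients, exact diversity and the sum $G$ of the two shared components. The instances in Theorem 2 use client-specific innovation covariances, as the model of FZLW permits. We have not determined the logarithmic factors, the rate within the window $p^{1-\alpha}<T<p$ beyond a factor $p^\alpha$, or whether a polynomial-time federated procedure attains (3).

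## Appendix A. Proof of the Upper Bound

### A.1 Proof of Lemma 1

Fix $V$ and the supports. The squared supremum over $(H_i)$ is the sum of squares of the selected entries of the matrices $VE_i$. Within each row, the selections form a member of $\mathcal J$. Summing over rows gives "$\le$" in (i), and a $V$ with one nonzero row gives equality. Parts (ii) and (iii) follow from (i), because each index is selected at most $m$ times. ∎

### A.2 Proof of Theorem 1

The loss is $O(p)$, so events of probability $O(p^{-2K})$ contribute $O(p/(NT))$ to the risk. All bounds below hold outside such events.

**Step 1: Reduction to independent pairs.** The identity $\Gamma_i=A_i\Gamma_iA_i^\top+\Sigma_i$ gives $\|A_i\|\le\phi$, hence $\|S_i\|\le3\phi$. It also gives $\|\Gamma_i^{-1/2}A_i\Gamma_i^{1/2}\|^2\le1-\phi^{-2}$. The mutual information between $y_{i,1}$ and $y_{i,h_0}$ is therefore at most $p(1-\phi^{-2})^{h_0-1}$.

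By the Markov property, the Kullback–Leibler divergence of the law of all retained pairs from the product of their marginals is at most $NT$ times this quantity. By Pinsker's inequality we may treat the pairs as independent. Thus $Y_i=X_iA_i^\top+Z_i$, where $X_i$ and $Z_i$ are independent with i.i.d. rows $N(0,\Gamma_i)$ and $N(0,\Sigma_i)$. Assumption 1 makes
$$
e_0^2:=(s+D/N)\log p/n
$$
smaller than any prescribed constant.

**Step 2: The pilot.** Consider a net point whose transition matrices are $A_i+\Delta_i$, so that $\|\Delta_i\|\le6\phi$. An observation with predictor $x$ and noise $z$ contributes $\xi=\|\Delta_ix\|^2-2\langle z,\Delta_ix\rangle$ to its excess squared residual over the truth. We have
$$
\mathbb Ee^{-\xi/(4\phi)}\le\mathbb Ee^{-\|\Delta_ix\|^2/(8\phi)}=\det\Big(I+\frac{\Delta_i\Gamma_i\Delta_i^\top}{4\phi}\Big)^{-1/2}\le e^{-c\|\Delta_i\|_F^2}.
$$
The probability that its total excess is at most 1 is thus at most $2\exp(-cn\sum_i\|\Delta_i\|_F^2)$. By Markov's inequality, the net point nearest the truth has excess at most 1. A union bound shows that the pilot satisfies $N^{-1}\sum_i\|\Delta_i\|_F^2\lesssim e_0^2$.

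At each entry, $S_i$ and $\widetilde S_i$ both vanish for at least $N-2m\ge N/2$ clients. With $H_i=S_i-\widetilde S_i$, it follows that
$$
\|\widetilde G-G\|_F^2+N^{-1}\sum_i\|H_i\|_F^2\lesssim e_0^2 .
$$
The tuple $(H_i)$ is a sum of two disjointly supported tuples with supports in $\mathcal D$. Hence, for all $V$ and $E$,
$$
\Big|N^{-1}\sum_i\langle H_i,VE_i\rangle\Big|\lesssim e_0N^{-1/2}\|V\|_F\|E\|_{\mathcal D}.\tag{6}
$$

**Step 3: The weights exist.** Bernstein's inequality and a net of the sphere give (4) for the pooled weights, together with $\|M\|\le2\phi$. They also give (4) for $M_i=\Gamma_i^{-1}$. We check that the latter choice satisfies (5).

Since $n\gtrsim s\log p$, we may work on the event that $\|X_ih\|^2\le2n\,h^\top\Gamma_ih$ for all $i$ and all $s$-sparse $h$. Fix a unit vector $v$, a tuple $J\in\mathcal J$, and vectors $h_i$ supported on $J_i$ with $\sum_i\|h_i\|^2=1$. Given $(X_ih_i)_i$, the variable $\sum_ih_i^\top F_iv$ is Gaussian. Its mean is
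$$
\sum_{i:\,h_i\ne0}\langle h_i,v\rangle\Big(\frac{\|X_ih_i\|^2}{n\,h_i^\top\Gamma_ih_i}-1\Big),
$$
and its variance is at most $\phi\sum_i\|X_ih_i\|^2/n^2$. On the event above, the mean is at most $\sum_i|\langle h_i,v\rangle|\le\sqrt m$ in absolute value and the variance is $O(1/n)$. A union bound over $J$ and over $1/4$-nets for $v$ and $(h_i)$ has entropy $O(b\log p+p)$. Lemma 1(i) now gives (5).

**Step 4: Error decomposition.** Let $G_0$ be the net point nearest to $G$. Then $\|\widehat G-G_0\|_F^2\le2\langle\check G-G_0,\widehat G-G_0\rangle$. It therefore suffices to bound $\langle V,\check G-G\rangle$ over a deterministic set of $\exp(O(D\log p))$ matrices with $\|V\|_F=1$. We have
$$
\check G-G=(G-\widetilde G)\frac1N\sum_iF_i+\frac1{Nn}\sum_iZ_i^\top X_iM_i+\frac1N\sum_iH_i\widehat\Gamma_iM_i .
$$
Put $e_1^2=D\log p/(Nn)$. By (4), the first term contributes $O(e_1)$. The weights are independent of $(Z_i)$, so the second term contributes a conditionally Gaussian variable of variance $O(1/(Nn))$. This is $O(e_1)$ uniformly in $V$.

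For clientwise weights, write $\widehat\Gamma_iM_i=I+F_i$. By (5), (6) and Lemma 1(ii), the squared contribution of the third term is
$$
\lesssim e_0^2\Big(\frac mN+\frac{b\log p}{Nn}\Big)+e_1^2 .
$$

For pooled weights, the contribution is $N^{-1}\sum_i\langle H_i,VM\widehat\Gamma_i\rangle$. Split $\widehat\Gamma_i$ into $\bar\Gamma$, $\Gamma_i-\bar\Gamma$ and $\widehat\Gamma_i-\Gamma_i$. By (6), the first two pieces give $O(e_0(1+\Lambda)\sqrt{m/N})$. Given the first samples, the last piece is an average of $Nn$ independent centered Gaussian quadratic forms. Their matrices $MV^\top H_i$ have Frobenius norm at most $12\phi^2$. By Bernstein's inequality this piece is $O(e_1)$ uniformly in $V$.

In both cases the squared error is $O(e_1^2+e_0^2\vartheta)$, where
$$
\vartheta=\frac mN+\min\Big\{\frac{m\Lambda^2}N,\frac{b\log p}{Nn}\Big\}\lesssim1 .
$$
Since $e_0^2=e_1^2+s\log p/n$ and $n\asymp T/\log p$, the theorem follows. ∎

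## Appendix B. Auxiliary Results for the Lower Bounds

From now on $n=T+2$ and $\ell=\lceil(K+3)\log_2p\rceil$. We fix $\eta\in(0,1/2]$; the value $1/2$ suffices except in Corollary 2. An event holds *with high probability* if it fails with probability $O(p^{-K-1})$. Such an event holds for all $N$ clients with probability $1-O(1/p)$.

### B.1 Two-layer models

Divide the coordinates into $k$ responses, a block of predictors and an idle block. The predictors are white noise with covariance $\Phi_i\preceq I$. The responses equal $\Theta_i$ times the previous predictors plus standard Gaussian noise. The idle coordinates are standard white noise. Then $A_i^2=0$ and
$$
\Sigma_i=\operatorname{diag}(I,\Phi_i,I),\qquad\Gamma_i=\operatorname{diag}(I+\Theta_i\Phi_i\Theta_i^\top,\Phi_i,I).
$$
The trajectory is a function of $n$ independent regression pairs and parameter-free noise. It suffices to prove lower bounds when these pairs are observed.

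Suppose that $\|\Phi_i-I\|\le\eta$ and that each row of $\Theta_i$ has squared norm at most $\eta/k$. Then the eigenvalue constraints of $\mathcal P(\Lambda)$ hold. The rows of $\Theta_i\Phi_i\Theta_i^\top$ have norm at most $\eta/\sqrt k$. By Lemma 1(ii) and (iii),
$$
\text{discrepancy}\le m^{-1/2}\|(\Phi_i-I)_i\|_{\mathcal D}+\max_i\|\Phi_i-I\|+2\eta .\tag{7}
$$

We use Le Cam's method in the following form. For each sign, fix $G_\pm$ and draw the client parameters independently from a prior. Suppose that the model lies in $\mathcal P(\Lambda)$ with probability $1-O(1/p)$, and that the two laws of one client's data are within $O(p^{-K-1})$ in total variation. Then every test of the sign errs with average probability at least $1/2-O(1/p)$. Applied to the test that picks the nearer of $G_\pm$, this gives
$$
\mathfrak M(\Lambda)\ge\|G_+-G_-\|_F^2/16 .\tag{8}
$$

### B.2 Imitating a shift by Poisson jumps

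Bernstein's inequality for polynomials states that $|P'(0)|\le\ell\max_{[-1,1]}|P|$ when $\deg P\le\ell$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$ with
$$
|\sigma|([-1,1])\le\ell,\qquad\int\zeta^h\,\sigma(d\zeta)=\mathbf 1\{h=1\}\quad(0\le h\le\ell).
$$

**Lemma 2.** Let $x_0$ and finitely many $x_c$ be vectors with $\|x_c\|\le1$ for $c\neq0$. For each $c\ne0$, let $\mu_c\pm\theta_c\sigma$ be finite nonnegative measures on $[-1,1]$. Let $\zeta_c^\pm$ be the sums of the points of independent Poisson processes with these intensities. If $Z$ is an independent standard Gaussian vector, the laws of $\mp x_0+\sum_{c\ne0}\zeta_c^\pm x_c+Z$ are within total variation
$$
\Big\|x_0-\sum_{c\ne0}\theta_cx_c\Big\|+2^{-\ell}\sum_{c\ne0}|\theta_c| .
$$

*Proof.* For $t\in[-1,1]$, let $U_t$ be the Poisson sum with intensities $\mu_c+t\theta_c\sigma$. Let $g$ be the standard Gaussian density and $g_t(y)=\mathbb Eg(y+tx_0-U_t)$. The law of $U_t$ is a convolution exponential, and $\sigma$ has total mass zero. Therefore $\partial_tg_t(y)=\mathbb E\psi(y+tx_0-U_t)$, where
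$$
\psi=x_0\cdot\nabla g+\sum_c\theta_c\int g(\cdot-\zeta x_c)\,\sigma(d\zeta).
$$
In the Hermite expansion of $g(\cdot-\zeta x_c)$, the coefficient of $\zeta^h$ has $L^1$ norm at most $(h!)^{-1/2}$. The coefficient of $\zeta$ is $-x_c\cdot\nabla g$. Hence
$$
\|\psi\|_1\le\Big\|x_0-\sum_c\theta_cx_c\Big\|+\ell\sum_{h>\ell}(h!)^{-1/2}\sum_c|\theta_c| .
$$
For large $\ell$ we have $\ell\sum_{h>\ell}(h!)^{-1/2}\le2^{-\ell}$. Finally $\frac12\|g_1-g_{-1}\|_1\le\|\psi\|_1$. ∎

### B.3 Random personalized supports

Set
$$
k=\lceil Ns/(4mp)\rceil,\qquad\text{so that}\qquad k\le\min\{s,\ p/2,\ Ns/b\}.
$$
Let $d<\lfloor p/2\rfloor$ satisfy $kd\ge Ns/(12m)$, and put $\varepsilon=s/(10^4kd)$.

A *configuration* is a finite multiset of points in the cells $(a,j)\in[k]\times[d]$, each carrying a mark $\zeta\in[-1,1]$. It defines the departure
$$
S_{aj}=\frac1{2\sqrt n}\sum_{\text{points in }(a,j)}\zeta .\tag{9}
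$$
It is *regular* if it has at most $s/100$ points in total, at most $s/k+\ell$ in each row and at most $\ell$ in each cell.

A Poisson or binomial variable with mean at most $x/e^2$ exceeds $x$ with probability at most $e^{-x}$. This gives the first two facts below.

- **(F1)** A Poisson configuration with mean at most $e\varepsilon$ per cell is regular with high probability.
- **(F2)** Suppose that $m\ge3\log p$ and that $N$ independent configurations each occupy any given cell with probability at most $s/(100kd)$. Then the frequency cap holds with probability at least $1-1/p$, since each cell has mean frequency at most $0.12m\le m/e^2$.
- **(F3)** For a regular configuration, each row of $S$ has squared norm at most $\ell(s/k+\ell)/(4n)$. If each row of the shared block has squared norm at most $s/(kn)$, then each row of $\Theta_i$ has squared norm at most $\eta/k$. This uses $k\le s$ and $T\ge C_0s\log^2p$.

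### B.4 Proof of Proposition 1

**The pooled term.** Use $\lfloor p/2\rfloor$ responses and as many predictors, with $\Phi_i=I$ and $S_i=0$. The discrepancy is zero. In the response-by-predictor block, select either $\min\{r,\lfloor p/2\rfloor\}$ full rows or $\min\{s_0,\lfloor p/2\rfloor^2\}$ cells, whichever gives more cells. This selects $\asymp D$ cells. Give them arbitrary values in $\{\pm c/\sqrt{Nn}\}$. All these models belong to the class, and neighboring ones have Kullback–Leibler divergence $2c^2$. Assouad's lemma gives $\mathfrak M(\Lambda)\gtrsim D/(NT)$.

**The diversity term.** Take $k$ as in B.3, $d=\lceil Ns/(12mk)\rceil$ and $\Phi_i=I_d$. Then $d\le\lceil p/3\rceil$ and $s/3\le kd\le Ns/m$. In each cell use the intensity $(\varepsilon/\ell)(|\sigma|\pm\sigma)$. Let the shared block be
$$
\mp\delta\mathbf 1_k\mathbf 1_d^\top,\qquad\delta=\frac\varepsilon{2\ell\sqrt n}.
$$
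By (F1)–(F3) and (7), the model lies in $\mathcal P(1)$ with probability $1-O(1/p)$.

With high probability all design columns satisfy $\|X_j\|\le2\sqrt n$. Given such a design, apply Lemma 2 with $x_{aj}=X_je_a^\top/(2\sqrt n)$, $\theta_{aj}=\varepsilon/\ell$ and $x_0=\delta X\mathbf 1_d\mathbf 1_k^\top$. The first term of its bound vanishes, and the second is at most $s2^{-\ell}$. By (8),
$$
\mathfrak M(\Lambda)\gtrsim kd\,\delta^2\gtrsim\frac{s^2}{kd\,n\ell^2}\gtrsim\frac{ms}{NT\log^2p}.\qquad∎
$$

## Appendix C. Proof of Theorem 2

We define the prior in C.1 and compute the law of the departures given the design in C.2. We then control the design (C.3), the total variation (C.4) and the discrepancy (C.5).

### C.1 The prior

Keep $k$ from B.3 and take $d=\lfloor p/2\rfloor-1\ge p/3$. There are $1+d$ predictors. The first, with unit vector $e_w$, carries the shared effect. The other $d$ carry the departures. Their samples are $w\in\mathbb R^n$ and $X\in\mathbb R^{n\times d}$. Put
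$$
L=\Big\lceil\frac{2(K+3)}\alpha\Big\rceil,\qquad z_h=\frac{37Lh}\eta\quad(h\in[L]),\qquad\tau^2=c_0\min\Big\{\frac{m\Lambda^2}b,\frac1{n\log p}\Big\}.
$$
Note that $\sum_hz_h^{-1}\le\eta/37$. The constant $c_0\le1$ is chosen last, and the implied constants in C.1–C.5 do not depend on it.

**Dense directions.** Let $V_1,\dots,V_L$ be $d\times(d+1)$ matrices. Under the *reference law*, their entries are independent $N(0,1/d)$. Define
$$
U_h=[I_d,0]+V_h,\qquad\Omega_x=I_d+\sum_hz_h^{-1}U_hU_h^\top,\qquad t_0=\mathbb E_{\rm ref}\operatorname{tr}(\Omega_x^{-1})/d .
$$
Since $\mathbb E_{\rm ref}\|U_h\|_F^2=2d+1$, Jensen's inequality gives $t_0\in[1/2,1]$.

Define $c_1,\dots,c_L$ by the partial fraction expansion
$$
f(t):=\frac1t\Big\{1-\prod_h\frac{1-t/t_0}{1+t/z_h}\Big\}=\sum_h\frac{c_h}{t+z_h}.
$$
It exists because $f$ vanishes at infinity and its only poles are simple ones at the points $-z_h$. The $c_h$ are bounded by a constant, and for $t\ge0$,
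$$
|f(t)|\lesssim1,\qquad|tf(t)-1|\le|1-t/t_0|^L.\tag{10}
$$
Fix a constant $\rho>0$ with $2\rho\max_h|c_h|\le1$.

**Sparse directions.** Each point now carries two marks $(\zeta,\xi)\in[-1,1]^2$. Under the reference law, the configuration $\omega$ is independent of $V=(V_h)$. It is Poisson, with intensity
$$
\frac\varepsilon{\ell^2}\big(|\sigma|\otimes|\sigma|\pm\sigma\otimes\sigma\big)
$$
in each cell. Call $\omega$ *admissible* if it is regular and has at most $L$ points in each column. The marks $\zeta$ define $S$ by (9). The marks $\xi$ define $\lambda\in\mathbb R^d$ by
$$
\lambda_j=\frac\rho{\sqrt d}+\tau\sum_{\text{points in column }j}\xi .
$$
For admissible $\omega$, the random part has squared norm at most $Ls\tau^2\le\rho^2/4$. Hence $\rho/2\le\|\lambda\|\le2\rho$, and $\hat\lambda=\lambda/\|\lambda\|$ satisfies
$$
\|\hat\lambda\|_\infty\lesssim\tau+d^{-1/2}.\tag{11}
$$
Append one nonnegative coordinate to $\lambda$ to obtain $\tilde\lambda\in\mathbb R^{d+1}$ with norm exactly $2\rho$.

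**Joint law.** The law of $(\omega,V,w,X)$ has the following density, up to normalization, with respect to the reference law times Lebesgue measure:
$$
\mathbf 1\{\omega\text{ admissible}\}\exp\Big\{-\frac12\|w\|^2-\frac12\|X\|_F^2-\sum_h\frac1{2z_h}\big\|XU_h-c_hw\tilde\lambda^\top\big\|_F^2\Big\}.\tag{12}
$$
Given $(\omega,V)$, the rows of $(w,X)$ are i.i.d. $N(0,\Phi)$, where
$$
\Phi^{-1}=\Omega:=I_{1+d}+\sum_h\frac1{z_h}\begin{pmatrix}-c_h\tilde\lambda^\top\\U_h\end{pmatrix}\begin{pmatrix}-c_h\tilde\lambda^\top\\U_h\end{pmatrix}^{\!\top}\succeq I .
$$
The marginal law of $(\omega,V)$ thus defines a prior on $(S,\Phi)$ that does not depend on the data. Its density with respect to the reference law is proportional to $\mathbf 1\{\omega\text{ admissible}\}\det\Omega^{-n/2}$.

The shared block is $\mp\delta\mathbf 1_ke_w^\top$, which has rank one, with
$$
\delta=\frac{\varepsilon\tau d}{2\ell^2\sqrt n}=\frac{s\tau}{2\cdot10^4\,k\ell^2\sqrt n}.
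$$
The responses are $Y=\mp\delta w\mathbf 1_k^\top+XS^\top+Z$, with $Z$ standard Gaussian.

### C.2 The departures given the design

Let $W=XX^\top/d$, $R_h=(W+z_hI)^{-1}$ and $u=X^\top f(W)w$.

**Lemma 3.** The law of $(w,X)$ is the same for both signs. Given $(w,X)$, the configuration is a Poisson process conditioned to be admissible. Its intensity in cell $(a,j)$ is $e^{\tau u_j\xi}$ times the reference intensity.

*Proof.* Density (12) does not involve the marks $\zeta$. Integrating them out removes the term $\sigma\otimes\sigma$, because $\sigma$ has total mass zero. This proves the first claim.

For $v\sim N(0,I_d/d)$ and $g\in\mathbb R^n$,
$$
\mathbb E\exp\Big\{-\frac{\|g+Xv\|^2}{2z_h}\Big\}=\det(I+W/z_h)^{-1/2}\exp\Big\{-\frac12g^\top R_hg\Big\}.
$$
Apply this to column $j$ of $V_h$, with $g_{hj}=X_j-c_h\tilde\lambda_jw$ and $X_{d+1}=0$. We have
$$
\sum_jg_{hj}^\top R_hg_{hj}=\operatorname{tr}(X^\top R_hX)-2c_hw^\top R_hX\lambda+4\rho^2c_h^2\,w^\top R_hw .
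$$
Only the middle term depends on $\omega$; this is why $\|\tilde\lambda\|$ was held fixed. Since $\sum_hc_hR_h=f(W)$, the weight of an admissible $\omega$ is proportional to $e^{\langle u,\lambda\rangle}$, and hence to $\prod_{\text{points}}e^{\tau u_j\xi}$. Weighting a Poisson process by a product over its points multiplies its intensity by the same factor. ∎

### C.3 Geometry of the design

Condition on an admissible $\omega$, and let $O$ be an orthogonal matrix with $O\lambda=\lambda$. The map
$$
V_h\mapsto OV_h(O\oplus1)^\top,\qquad X\mapsto XO^\top
$$
preserves both (12) and the underlying measure. It sends $u$ to $Ou$ and $\Phi$ to $(1\oplus O)\Phi(1\oplus O)^\top$. We refer to this as *invariance*. We regard $\hat\lambda$ also as a vector of $\mathbb R^{1+d}$ orthogonal to $e_w$, and put $\beta=\tau+\sqrt{\log p/d}$.

**Lemma 4.** Given any admissible $\omega$, the following hold with high probability.

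(i) $\|w\|$, $\|X\hat\lambda\|$ and all $\|X_j\|$ are at most $2\sqrt n$.

(ii) $\|W-t_0I\|\lesssim\sqrt{n/d}$.

(iii) $\|\Phi-I\|\le\eta$.

(iv) $\|u\|_\infty\lesssim\sqrt{n\log p}$, and the last $d$ coordinates of $(\Phi-I)e_w$ and of $(\Phi-I)\hat\lambda$ are all $O(\beta)$.

*Proof.* (i) This follows from $\Phi\preceq I$ and $n\ge C_0\log^2p$.

(ii) Let $t(V)=\operatorname{tr}(\Omega_x^{-1})/d$. Write $\Omega_x=I+UU^\top$, where $U$ concatenates the matrices $z_h^{-1/2}U_h$. The gradient of $t$ in $U$ is $-2\Omega_x^{-2}U/d$, which has Frobenius norm at most $2/\sqrt d$. So $t$ is $(2/d)$-Lipschitz in the standardized entries of $V$. Gaussian concentration gives
$$
\mathbb P_{\rm ref}\big(|t-t_0|>4\sqrt{n/d}\big)\le2e^{-2nd}.
$$
Since $\det\Omega\ge1$, Jensen's inequality bounds the conditional density of $V$ with respect to its reference law by
$$
\frac1{\mathbb E_{\rm ref}\det\Omega^{-n/2}}\le\exp\Big\{\frac n2\,\mathbb E_{\rm ref}\operatorname{tr}(\Omega-I)\Big\}\le e^{nd}.
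$$
The same event therefore has prior probability at most $2e^{-nd}$.

Let $\Phi_x$ be the lower $d\times d$ block of $\Phi$. It exceeds $\Omega_x^{-1}$ by a positive semidefinite matrix of rank at most one and norm at most one. Given $V$ and a unit $v\in\mathbb R^n$, we have $X^\top v\sim N(0,\Phi_x)$. Bernstein's inequality and a net give $\|XX^\top-(\operatorname{tr}\Phi_x)I\|\lesssim\sqrt{nd}$ with probability at least $1-2e^{-n}$. Together these facts prove (ii).

(iii) Given $(\omega,w,X)$, the columns of $V_h$ are independent Gaussian vectors with common covariance $(dI+X^\top X/z_h)^{-1}\preceq I/d$. The mean of $V_h$ is
$$
-d^{-1}X^\top R_h\big([X,0]-c_hw\tilde\lambda^\top\big).
$$
On the event (i), its norm is at most $1+\|w\|/\sqrt d\le2$. The centered part has norm at most 3 with probability $1-O(e^{-cd})$. Hence $\|U_h\|\le6$ and $\|\Phi-I\|\le\|\Omega-I\|\le37\sum_hz_h^{-1}\le\eta$.

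(iv) Suppose that the law of $g\in\mathbb R^d$ is invariant under the orthogonal maps fixing $\lambda$. Its component orthogonal to $\hat\lambda$ has a uniform direction, so with high probability
$$
\|g\|_\infty\le|\langle g,\hat\lambda\rangle|\,\|\hat\lambda\|_\infty+C\|g\|\sqrt{\log p/d}.
$$
By invariance this applies to all three vectors in (iv). The last two have norm at most one, so (11) gives the bound $O(\beta)$. For $u$, parts (i), (ii) and (10) give $\|u\|\lesssim\sqrt{nd}$ and $|\langle u,\hat\lambda\rangle|\lesssim n$. Since $\|\hat\lambda\|_\infty\lesssim n^{-1/2}$, the claim follows. ∎

### C.4 The two signs are indistinguishable

By Lemma 4, with high probability $(w,X)$ satisfies the stated bounds on $\|w\|$, $\|X_j\|$, $W$ and $u$. Fix such a design. Take $c_0$ small enough that $\tau\|u\|_\infty\le1$.

The Poisson process of Lemma 3 then has mean at most $e\varepsilon$ per cell and at most $p^{-\alpha}$ per column. It is regular with high probability by (F1). Some column has more than $L$ points with probability at most $d\,p^{-\alpha L}$. Dropping the conditioning on admissibility therefore costs $O(p^{-K-1})$ in total variation.

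The marks $\zeta$ in cell $(a,j)$ now form a Poisson process with intensity of the form $\mu_{aj}\pm\theta_{aj}\sigma$. By the moment conditions on $\sigma$,
$$
\theta_{aj}=\frac\varepsilon{\ell^2}\int e^{\tau u_j\xi}\,\sigma(d\xi)=\frac\varepsilon{\ell^2}\big(\tau u_j+O(2^{-\ell})\big).
$$
Apply Lemma 2 with $x_{aj}=X_je_a^\top/(2\sqrt n)$ and $x_0=\delta w\mathbf 1_k^\top$. Because $Xu=d\,Wf(W)w$,
$$
\Big\|\sum_{a,j}\theta_{aj}x_{aj}-\delta\,Wf(W)\,w\mathbf 1_k^\top\Big\|_F\lesssim s2^{-\ell}.
$$
By (10) and Lemma 4(ii), $\|Wf(W)-I\|\lesssim(n/d)^{L/2}\lesssim p^{-K-3}$. Also $\delta\sqrt k\le1$ and $\sum_{a,j}|\theta_{aj}|\le s$. The two conditional laws of $Y$ are therefore within
$$
O\big(\sqrt n\,p^{-K-3}+s2^{-\ell}+p^{-K-1}\big)=O(p^{-K-1}).
$$
The design has the same law under both signs, so the same bound holds for the laws of $(w,X,Y)$.

### C.5 The discrepancy

Draw the $N$ clients independently and let $E_i=\Phi_i-I$. We always have $\|E_i\|\le1$.

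**Lemma 5.** With probability $1-O(1/p)$, $\|E\|_{\mathcal D}^2\lesssim m\log p+b\tau^2$.

*Proof.* Condition on all configurations and use Lemma 1(i). The coordinate $w$ is selected at most $m$ times and contributes at most $m$. We may therefore assume that each $J_i$ lies among the other $d$ predictors, and that $v$ is a unit vector of $\mathbb R^{1+d}$.

*Step 1: Directions tied to the supports.* Let $\mathcal W_i$ be the span of $e_w$, $\hat\lambda_i$ and the $e_j$ with $j\in J_i$. By (11), $\|(\hat\lambda_i)_{J_i}\|^2\le Cs(\tau^2+1/d)\le1/2$. We can thus write
$$
v=\big(v-\gamma_i\hat\lambda_i\big)_{J_i}+v_we_w+\gamma_i\hat\lambda_i+v_i^\perp,\qquad|\gamma_i|\le\sqrt2,
$$
where $v_i^\perp$ is the projection of $v$ onto $\mathcal W_i^\perp$. On the event of Lemma 4(iv), simultaneously for all $v$ and $J$,
$$
\|(E_iv)_{J_i}\|\le\|v_{J_i}\|+C\beta\sqrt{|J_i|}+\|(E_iv_i^\perp)_{J_i}\| .
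$$
The squares of the first two terms sum to $O(m+b\beta^2)$.

*Step 2: The remaining directions.* Fix $J$ and $v$. The space $\mathcal W_i^\perp$ has dimension $d_i\ge d/2$. Its orthogonal maps fix $\lambda_i$ and the coordinates in $J_i$. By invariance, $(E_iv_i^\perp)_{J_i}$ has the law of $\|v_i^\perp\|(E_i\theta)_{J_i}$, where $\theta$ is uniform on the unit sphere of $\mathcal W_i^\perp$ and independent of $E_i$.

Given $E_i$, the map $\theta\mapsto(E_i\theta)_{J_i}$ is a contraction of rank at most $|J_i|$. Multiplying $\theta$ by an independent $\chi_{d_i}$ variable makes it standard Gaussian. Jensen's inequality then gives
$$
\mathbb E\exp\Big\{\frac d8\|(E_iv_i^\perp)_{J_i}\|^2\Big\}\le\mathbb E\exp\big\{\chi^2_{|J_i|}/4\big\}=2^{|J_i|/2}.
$$
By independence, $\sum_i\|(E_iv_i^\perp)_{J_i}\|^2$ exceeds $x$ with probability at most $2^{b/2}e^{-dx/8}$.

For fixed $J$, this sum is the squared norm of a linear function of $v$. Take a union bound over $\mathcal J$ and over a $1/2$-net with at most $5^{d+1}$ points. With probability at least $1-e^{-d}$, the sum is $O(1+b\log p/d)$ for all $v$ and $J$. Since $b\le mp\le3md$, the two steps prove the lemma. ∎

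### C.6 Conclusion of the proof

The prior is invariant under permutations of the rows and of the columns of $[k]\times[d]$. Admissible configurations have at most $s/100$ points, so each cell is occupied with probability at most $s/(100kd)$. By (F2), the supports lie in $\mathcal D$ with probability at least $1-1/p$.

Since $k\delta^2\le s/n$, fact (F3) and Lemma 4(iii) give the eigenvalue constraints. By (7) and Lemma 5, the squared discrepancy is at most
$$
C(\log p+b\tau^2/m)\le C(\log p+c_0\Lambda^2)\le\Lambda^2,
$$
once $c_0$ is small and $C_0$ is large. The model therefore lies in $\mathcal P(\Lambda)$ with probability $1-O(1/p)$. Combining C.4, (8) and $k\le Ns/b$, we obtain
$$
\mathfrak M(\Lambda)\gtrsim k\delta^2\gtrsim\frac{s\,b\tau^2}{NT\log^4p}\gtrsim\frac{ms}{NT\log^4p}\min\Big\{\Lambda^2,\frac b{mT\log p}\Big\}.\qquad∎
$$

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, first let $m<3\log p$. Then $s\le\min\{p,T\}$ gives $\Psi(\Lambda)\lesssim D\log p/(NT)$, and Proposition 1 suffices.

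Now let $m\ge3\log p$. If $T\ge p$ or $\Lambda^2<C_0\log p$, the minimum in (3) is $O(\log p)$. If $p^{1-\alpha}<T<p$, it is at most $p^\alpha$. In these cases Proposition 1 gives the claim. In the remaining case, combine it with Theorem 2. ∎

**Proof of Corollary 2.** Here $k=1$, so $G_+$ and $G_-$ in Appendix C differ in one entry. Label it $(1,2)$ and assign it to $S_0$. No departure involves its column.

On the idle block, add the known shared matrix $B=\frac12QQ^\top$. The $r$ columns of $Q$ are normalized indicators of disjoint sets of size $\lfloor p/(4r)\rfloor$. This block is independent of the other coordinates and has the same law for all clients and both signs. Neither the total variation nor the discrepancy changes. The testing argument behind (8) therefore gives the stated bound for $G_{12}$.

It remains to check the assumptions of FZLW on the instances retained in C.6.

- Stationarity, diversity with exponent $q=0$, and covariance regularity have been verified above.
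- The matrix $B$ has incoherence parameter at most 8. Its tangent space vanishes at entry $(1,2)$, so the low-rank and sparse parts are separated.
- We have $\bar\Gamma Q=\frac43Q$, which gives covariance-adjusted incoherence.
- The row and column density of $S_0$ is $1/p$. The first compatibility inequality holds when $r/p$ is small.
- We have $\|\Gamma_i-\bar\Gamma\|\le2\eta$. By Cauchy–Schwarz, both of their discrepancies satisfy $m'\Lambda_a(m')^2/N\le4\eta^2$ at every working cap $m'$. The second compatibility inequality holds for $m'\asymp m$ when $m/N$ and $\eta$ are small. ∎
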